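# Probabilistic ODE Solvers with Out-of-Order Evaluations

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Gauss-Markov ODE solver returns a posterior over a whole trajectory, so it can be refined by evaluating the vector field at further times, in any order. We determine how fast such refinement converges under the $q$-times integrated Wiener prior. Evaluating where the posterior is most uncertain gives order exactly one, for every $q$. For repeated bisection on $\dot x=\lambda x$, with $\lambda\notin(-\infty,0]$, the error after $n$ evaluations becomes as large as $n^{-1}\exp\big((1+o(1))\operatorname{Re}\sqrt{2\lambda t\log_2 n}\big)$, and this exponent is sharp. The order is lost because one inexact observation keeps the error above a multiple of the *smallest* distance between evaluation times. This bound is attained: for every $r\in(1,2q]$ we construct a sequence of times whose smallest distance and error are both of order $n^{-r}$. No sequence has order higher than $2q$.

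## 1 Introduction

Solving an initial value problem (IVP) can be treated as regression. The solver places a Gaussian process prior on the solution, evaluates the vector field at its current estimate, and conditions on the result as if it were an observed gradient [1, 2]. Schober, Duvenaud and Hennig [3] showed that integrated Wiener priors make the first few such evaluations reproduce Runge-Kutta methods. They suggested continuing these Gauss-Markov-Runge-Kutta (GMRK) methods with further observations at arbitrary locations. Schober, Särkkä and Hennig [4] remarked that a globally defined posterior allows, in principle, refinement guided by its own uncertainty.

To our knowledge, it has not been asked whether such refinement works. The convergence theory of ODE filters [4, 5] and work on their adaptive design [6] concern evaluations that move forward in time. The estimator analysed in [7] enforces the ODE at all nodes simultaneously, so it has no order of evaluation. Ordinary regression gives reason for optimism, because sampling at maximal posterior variance attains optimal rates for Sobolev kernels [8, 9]. But a solver's observations are inexact [10], and conditioning on them is not Bayesian in the strict sense [11].

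We show that uncertainty sampling converges but loses all benefit from a smooth prior, and we find the exact rate for bisection. We then construct sequences of evaluation times of order $2q$, which is the highest order possible. For $q=2$ this is order four, compared with order three for the steady-state filter of [4]. The solver itself is unchanged throughout. It uses no Jacobians and never revises or discards an observation.

These results have a simple interpretation. A noise-free model can limit the influence of a bad observation only by placing better ones very close to it. A good policy must therefore keep evaluating where the posterior already claims to be certain.

## 2 Background

Fix $q\ge1$ and consider the IVP $\dot x=f(x,t)$, $x(0)=x_0$, on $[0,1]$. We assume that $f$ is Lipschitz in $x$ with constant $L$, and that $x\in C^{2q+1}$. Vector-valued problems use the same model in each coordinate.

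A *design* is a sequence of distinct *nodes* $c_1=0,c_2,\dots$ in $[0,1]$. Put $X_n=\{c_1,\dots,c_n\}$. The nodes cut $[0,1]$ into *gaps*. We write $\Delta_n$ for the length of the largest gap and $s_n$ for the smallest distance between two nodes.

The prior is the $q$-times integrated Wiener process with scale $\sigma^2$, in the improper limit of [3] where its onset recedes to $-\infty$. Regression with this prior is spline interpolation [12]. For $|X|\ge q$, the posterior mean of $\dot x$ given values $y$ on $X$ is the interpolant $S_Xy$ that minimizes $\|v^{(q)}\|_2$ in $W_2^q[0,1]$. It lies in $C^{2q-2}$, is a polynomial of degree at most $2q-1$ on each gap, and satisfies
$$\int_0^1 (S_Xy)^{(q)}v^{(q)}=0\qquad\text{whenever } v|_X=0. \tag{1}$$
For $|X|<q$, $S_Xy$ denotes the interpolating polynomial of least degree. The GMRK solver with evaluations at the posterior mean is
$$y_1=f(x_0,0),\qquad \mu_n(t)=x_0+\int_0^tS_{X_n}y,\qquad y_{n+1}=f(\mu_n(c_{n+1}),c_{n+1}). \tag{2}$$
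For $n\ge q$, the posterior variance of $\dot x(t)$ is
$$V_n(t)=\sigma^2\sup\{v(t)^2:\ v|_{X_n}=0,\ \|v^{(q)}\|_2\le1\}. \tag{3}$$
Replacing $v(t)$ by $\int_0^tv$ gives the variance of $x(t)$.

Let $e_n=\mu_n-x$, and let $\eta_{c_i}=y_i-\dot x(c_i)$ be the error of an observation. Then $\eta_0=0$ and $|\eta_{c_{n+1}}|\le L|e_n(c_{n+1})|$. An observation is *inexact* if its error is nonzero. Typically the second one already is, since it is made at the Euler prediction.

Let $\ell_c$ be the spline that equals $1$ at the node $c$ and $0$ at the other nodes, and put $w_c(t)=\int_0^t\ell_c$. By linearity,
$$e_n(t)=\sum_{c\in X_n}w_c(t)\,\eta_c+\int_0^t(S_{X_n}\dot x-\dot x). \tag{4}$$
We write $A\lesssim B$ for $A\le CB$, and $A\asymp B$ if also $B\lesssim A$. Unless stated otherwise, constants may depend on $q$, the IVP and the design.

## 3 Results

We first prove two lower bounds that hold for every design. We then treat designs that spread their nodes evenly, and finally construct designs that meet both lower bounds.

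### 3.1 Design choices for an anytime solver

**Measuring convergence.** The user may stop at any moment and resume later. We therefore fix one infinite design and study $\|e_n\|_\infty$ as the number $n$ of evaluations grows.

**Choice of nodes.** *Uncertainty sampling* starts from any $q$ nodes and then takes $c_{n+1}$ to maximize $V_n$. *Bisection* is the design $0,1,\frac12,\frac14,\frac34,\frac18,\frac38,\dots$. For $q=1$, bisection is uncertainty sampling with ties broken to the left. A design is *quasi-uniform* if, for some integer $a\ge1$ and all $n\ge2$, we have $\Delta_n\le a/n$ and $s_n\ge1/(an)$.

**Uneven spacing.** We describe local spacing by a function $H:[0,1]\to(0,1]$. Put
$$m=\max H,\qquad d_H(s,t)=\Big|\int_s^t\frac{du}{H(u)}\Big|,\qquad Q=m^q\big(m^q+\sqrt{H(0)+H(1)}\big).$$
For $0<\kappa\le1$, call a set $X\ni0$ of at least $q$ nodes *$(H,\kappa)$-regular* if its gaps have $d_H$-length at most $2$ and its nodes have mutual $d_H$-distance at least $\kappa$.

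Two lemmas underlie all our upper bounds. Their constants depend only on $q$, $\kappa$ and the IVP. The first collects spline estimates of a classical kind and is proved in Supplement A.

**Lemma 1.** *There are $\delta,\gamma\in(0,1]$, depending only on $q$, such that the following hold whenever $H$ is $\delta$-Lipschitz and $X$ is $(H,\kappa)$-regular.*

1. *Distinct nodes satisfy $|b-c|\ge\kappa H(c)/3$.*
2. *If $v|_X=0$, then $\|v^{(j)}\|_2\lesssim m^{q-j}\|v^{(q)}\|_2$ for $0\le j\le q$, with a constant depending only on $q$.*
3. *$|\ell_c(t)|\lesssim e^{-\gamma d_H(c,t)}$ and $|w_c(t)|\lesssim H(c)\,e^{-\gamma(c-t)_+/m}$.*
4. *$\|S_X\dot x-\dot x\|_2\lesssim Q$.*

The second lemma controls a whole round of evaluations, whatever their order. It borrows the exponential weight familiar from Bielecki's proof of Picard's theorem. For a set $Y$ of nodes, let
$$[Y]=\sum_{c\in Y}H(c)\,|\eta_c|\,e^{-Mc}.$$

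**Lemma 2.** *There is a constant $C_0$ with the following property. Let $H$ be $\delta$-Lipschitz, let $X_n$ be $(H,\kappa)$-regular for $n_0\le n\le n_1$, and let $C_0\le M\le\gamma/(2m)$. Then, for all these $n$,*
$$[X_{n_1}\setminus X_{n_0}]\le\frac{C_0}{M}\big([X_{n_0}]+Q\big),\qquad \|e_n\|_\infty\lesssim e^M\big([X_{n_0}]+Q\big).$$

*Proof.* By (4) and Lemma 1,
$$|e_n(t)|\lesssim Q+\sum_{c\in X_{n_1}}H(c)|\eta_c|e^{-\gamma(c-t)_+/m}. \tag{5}$$
For a new node $b$, the right side at $t=b$ also bounds $|\eta_b|$, up to a constant. Since $\gamma/m\ge2M$,
$$e^{-Mb}e^{-\gamma(c-b)_+/m}\le e^{-Mc}e^{-M|b-c|}.$$
The open intervals of radius $\kappa H(b)/6$ around the nodes are disjoint, and $MH\le1$. Comparison with an integral gives $\sum_bH(b)e^{-M|b-c|}\lesssim1/M$.

Multiplying the bound on $|\eta_b|$ by $H(b)e^{-Mb}$ and summing, we obtain
$$[X_{n_1}\setminus X_{n_0}]\le\frac CM\big([X_{n_0}]+[X_{n_1}\setminus X_{n_0}]+Q\big).$$
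The first claim follows with $C_0=2C$. The second then follows from (5). ∎

### 3.2 Two limits on every design

**Theorem 1.** *For every design and $n\ge q$:*

*(a) If the observation at $c\in X_n$ is inexact, then $\|e_n\|_\infty$ is at least a positive constant, independent of $n$, times the length of each gap adjacent to $c$. In particular, $\|e_n\|_\infty\gtrsim s_n$.*

*(b) If $f(x,t)=g(t)$ with $0\ne g\in C_c^\infty(0,1)$, then $\|e_n\|_\infty\gtrsim n^{-2q}$.*

*Proof.* (a) Take an interval of length $l$ with endpoint $c$ inside an adjacent gap. On it, $\mu_n(t)-x(c)-(t-c)\dot x(c)$ is a polynomial of degree at most $2q$ whose derivative at $c$ is $\eta_c$. Markov's inequality gives
$$|\eta_c|\le\frac{8q^2}{l}\Big(\|e_n\|_\infty+\frac{l^2}2\|\ddot x\|_\infty\Big).$$
Fix $\theta\in(0,1]$ with $8q^2\theta\|\ddot x\|_\infty\le|\eta_c|$, and let $l$ be $\theta$ times the length of the gap. Then $\|e_n\|_\infty\ge l|\eta_c|/(16q^2)$. Since $c\neq0$, there is a gap to its left, of length at least $s_n$.

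(b) Put $u=g-S_{X_n}g=-\dot e_n$. By (1) and integration by parts,
$$\|u^{(q)}\|_2^2=\int u^{(q)}g^{(q)}=\Big|\int e_n\,g^{(2q+1)}\Big|\lesssim\|e_n\|_\infty .$$
Fix an interval on which $|g^{(2q)}|$ is bounded away from zero. The nodes cut it into at most $n+1$ pieces, and $u^{(2q)}=g^{(2q)}$ on each. Scale a fixed nonnegative bump $\varphi$ to a piece $I$. Then
$$|I|\lesssim\Big|\int u^{(2q)}\varphi\Big|=\Big|\int u^{(q)}\varphi^{(q)}\Big|\lesssim|I|^{1/2-q}\|u^{(q)}\|_{2,I}.$$
Hence $\|u^{(q)}\|_2^2\gtrsim\sum_I|I|^{2q+1}\gtrsim n^{-2q}$, by convexity. ∎

### 3.3 Uncertainty sampling has order one

**Theorem 2.** *(a) Uncertainty sampling is quasi-uniform.*

*(b) Every quasi-uniform design satisfies $\|e_n\|_\infty\lesssim n^{-1}e^{C\sqrt{\log n}}$. Once an inexact observation has been made, it also satisfies $\|e_n\|_\infty\gtrsim n^{-1}$.*

*(c) Let $q=1$ and $\dot x=x+t-t^2/2$, $x(0)=0$. For every quasi-uniform design there is $\beta>0$ such that $|e_n(1)|\ge n^{-1}e^{\beta\sqrt{\log n}}$ for all large $n$.*

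*Proof.* (a) We adapt the argument of [8, 9]. Inserting a bump in the largest gap into (3) gives $\max V_n\gtrsim\Delta_n^{2q-1}$. If $v|_{X_n}=0$, then $v(t)^2\le\operatorname{dist}(t,X_n)\|v'\|_2^2$. Lemma 1(2) with $H\equiv\Delta_n$ therefore gives
$$V_n(t)\lesssim\operatorname{dist}(t,X_n)\,\Delta_n^{2q-2}.$$
Hence $\operatorname{dist}(c_{n+1},X_n)\gtrsim\Delta_n$. As $\Delta_n$ is nonincreasing, $s_n\gtrsim\Delta_n$. The claim follows from $\Delta_n\ge1/n$ and $s_n\le1/(n-1)$.

(b) The lower bound is Theorem 1(a). For the upper bound, apply Lemma 2 to $2^k\le n\le2^{k+1}$, for large $k$, with $H\equiv a2^{-k}$ and $\kappa=1/(2a^2)$. Here $Q\le3H$. For
$$B_k(M)=1+\sum_{c\in X_{2^k}}|\eta_c|e^{-Mc}$$
we obtain
$$B_{k+1}(M)\le(1+3C_0/M)\,B_k(M)\qquad\text{if } C_0\le M\le\gamma2^k/(2a).$$
In particular $B_k(M)\le B_k(C_0)\lesssim4^k$ for all $M\ge C_0$.

Now fix a large $K$ and take $M=\sqrt K$. The recursion holds from some $k_0=O(\log K)$ onward, so $B_K(M)\lesssim4^{k_0}e^{3C_0\sqrt K}$. For $2^K\le n\le2^{K+1}$, Lemma 2 gives
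$$\|e_n\|_\infty\lesssim e^M2^{-K}B_K(M)\lesssim2^{-K}e^{C\sqrt K}.$$
Part (c) is proved in Supplement B. ∎

### 3.4 The exact rate of bisection

For bisection, the extra factor in Theorem 2 can be identified, and it does not depend on $q$. Let $D_k=2^{-k}\mathbb Z\cap[0,1]$, and let $E_k=2^ke_{2^k+1}$ be the rescaled error once $D_k$ has been evaluated. We regard complex equations as real systems and use the principal square root.

**Theorem 3.** *Use bisection, with any $q\ge1$.*

*(a) For $\dot x=\lambda x$, $x(0)=1$, with $\lambda\in\mathbb C\setminus(-\infty,0]$, and for every $t\in(0,1]$,*
$$\limsup_{k\to\infty}\frac{\log|E_k(t)|}{\sqrt{2k}}=\operatorname{Re}\sqrt{\lambda t}.$$

*(b) Let $f\in C^2$ be scalar, with $J(t)=\partial_xf(x(t),t)>0$ on $[0,1]$. If there are inexact observations arbitrarily close to $0$, the same limit superior equals $\big(\int_0^tJ\big)^{1/2}$.*

*(c) For $\dot x=\lambda x$, $x(0)=1$, with $\lambda<0$, we have $\|E_k\|_\infty\asymp1$.*

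*Proof.* We prove (a) in four steps.

**Step 1: a recursion.** Put $h=2^{-k}$, $F_{-1}=0$, and
$$F_k(t)=\sum_{c\in D_k,\ c\le t}\eta_c,\qquad \omega_k(t)=\sum_{c\in D_k}|\eta_c|e^{-\gamma|c-t|/h}.$$
A node has *level* $j$ if it first appears in $D_j$. By Theorem 2(b), it then satisfies
$$|\eta_c|\lesssim2^{-j}e^{C\sqrt j}. \tag{6}$$
A nonzero node of level $j$ is at least $2^{-j}$, so $|\eta_c|\lesssim c\,e^{C\sqrt k}$ on $D_k$. It follows that
$$\|\omega_k\|_\infty\lesssim1,\qquad \omega_k(0)\lesssim he^{C\sqrt k},\qquad \sum_{b\in D_k}\omega_k(b)\lesssim\sum_{c\in D_k}|\eta_c|\lesssim e^{C\sqrt k}. \tag{7}$$

Let $k$ be large and $D_{k-1}\subset X_n\subset D_k$, so that $X_n$ is $(h,1)$-regular. Put $p=S_{X_n}\eta$. Lemma 1(3) and Markov's inequality on the cells of $D_k$ give $h^j|p^{(j)}(u)|\lesssim\omega_k(u)$ for $j\le2q-2$.

Suppose that $t'\in D_k\cap[t-h,t]$ and $D_k\cap[0,t']\subset X_n$. On each cell, $p$ has degree at most $2q-1$, so the Euler-Maclaurin formula with $q-1$ correction terms is exact. These terms telescope because $p\in C^{2q-2}$. With absolute constants $\beta_i$,
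$$\int_0^{t'}p=hF_k(t')-\frac h2\eta_{t'}+\sum_{i=1}^{q-1}\beta_ih^{2i}\big(p^{(2i-1)}(t')-p^{(2i-1)}(0)\big).$$
Since $Q\lesssim h^{3/2}$, equation (4) yields
$$e_n(t)=hF_k(t)+O\big(h\omega_k(t)+h\omega_k(0)+h^{3/2}\big). \tag{8}$$
Taking $X_n=D_k$ shows that $E_k=F_k+O(1)$ uniformly. It therefore suffices to study $F_k$.

Equation (8) also applies just before a node $b$ of level $k$ is evaluated, with $t=b$ and $t'=b-h$. At that moment $\eta_b=\lambda e_n(b)$. Sum over these nodes $b\le t$, which are spaced $2h$ apart. By (7), $F_k$ has total variation $O(e^{C\sqrt k})$, so
$$2h\sum_bF_k(b)=\int_0^tF_k+O(he^{C\sqrt k}).$$
Using (7) for the remaining terms, we find
$$F_k(t)-F_{k-1}(t)=\frac\lambda2\int_0^tF_k+R_k(t),\qquad\|R_k\|_\infty\lesssim2^{-k/2}. \tag{9}$$
We use (9) to define $R_k$ for small $k$ as well. The only discontinuities of $R_k$ are jumps of size $\eta_c$ at the nodes of level $k$.

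Put $F(t,z)=\sum F_k(t)z^k$ and $R(t,z)=\sum R_k(t)z^k$. These converge for $|z|<1$ and $|z|<\sqrt2$, respectively. With $\zeta=1-z$ and $v=\lambda/(2\zeta)$, equation (9) becomes $\zeta F=\frac\lambda2\int_0^tF+R$. Its solution is
$$\zeta F(t,z)=R(t,z)+v\int_0^te^{v(t-u)}R(u,z)\,du. \tag{10}$$

**Step 2: the upper bound.** By (10), $F(t,\cdot)$ extends analytically to $|z|<\sqrt2$, except at $z=1$. Move the contour in Cauchy's formula to $|z|=6/5$. Up to $O(1)$, $F_k(t)$ is then minus the residue of $F(t,z)z^{-k-1}$ at $z=1$. The first term of (10) contributes $O(1)$.

In the second term, take the residue for each $u$ separately. Write $\xi=\lambda(t-u)$ and $\theta=\arg\lambda\in(-\pi,\pi)$. Use the circle $\zeta=\varepsilon e^{i\phi}$ with $\varepsilon=\max\{\sqrt{|\xi|/(2k)},1/k\}$. On it, $|z|^{-k-1}\lesssim e^{k\operatorname{Re}\zeta}$. If $\varepsilon>1/k$, then
$$\operatorname{Re}\Big(k\zeta+\frac{\xi}{2\zeta}\Big)=\sqrt{k|\xi|/2}\,\big(\cos\phi+\cos(\theta-\phi)\big)\le\sqrt{2k}\operatorname{Re}\sqrt\xi .$$
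Otherwise the left side is at most $2$. Hence $|F_k(t)|\lesssim k\exp(\sqrt{2k}\operatorname{Re}\sqrt{\lambda t})$.

**Step 3: slower growth forces exact observations near $0$.** Suppose that $|F_k(t)|\lesssim e^{\beta\sqrt{2k}}$, where $0<\beta<\beta'<\operatorname{Re}\sqrt{\lambda t}$. Maximizing $e^{\beta'\sqrt{2k}}|z|^k$ over $k$ gives
$$|F(t,z)|\lesssim\exp\frac{\beta'^2}{2\log(1/|z|)}\qquad(|z|<1).$$
Let $\zeta=\varepsilon e^{i\theta/2}$ with $\varepsilon\downarrow0$. Then $v\to\infty$ along the ray $\arg v=\theta/2$, and
$$\log(1/|z|)\sim\varepsilon\cos(\theta/2),\qquad\operatorname{Re}v=\frac{|\lambda|\cos(\theta/2)}{2\varepsilon}.$$
Since $\beta'^2<t|\lambda|\cos^2(\theta/2)$, there is $\tau\in(0,t)$ such that $|F(t,z)|\lesssim e^{(t-\tau)\operatorname{Re}v}$. By (10), far out on this ray,
$$\Phi(v):=\int_0^te^{-vu}R\Big(u,1-\frac\lambda{2v}\Big)du=O(e^{-\tau\operatorname{Re}v}). \tag{11}$$

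Since $R(u,\cdot)$ is analytic and uniformly bounded near $1$, we can expand
$$R\Big(u,1-\frac\lambda{2v}\Big)=\sum_{j\ge0}g_j(u)v^{-j},\qquad \|g_j\|_\infty\lesssim K^j,$$
for some $K$. Extend each $g_j$ by zero beyond $t$. Let $\mathcal I$ denote integration from $0$, and put $g=\sum_j\mathcal I^jg_j$. Because $|\mathcal I^jg_j(u)|\lesssim(Ku)^j/j!$, we have $|g(u)|\lesssim e^{Ku}$, and $g-g_0$ is continuous. For $\operatorname{Re}v>K$, $\Phi$ is the Laplace transform of $g$.

We now use a classical argument of Paley-Wiener type. The function
$$\Psi(v)=\int_0^\tau e^{v(\tau-u)}g(u)\,du$$
is entire, of exponential type, and bounded for $\operatorname{Re}v\le0$. For $\operatorname{Re}v>K$ it equals $e^{v\tau}\Phi(v)-\int_\tau^\infty e^{v(\tau-u)}g(u)\,du$. By (11), it is therefore bounded on the ray.

The ray divides the right half-plane into two sectors of opening less than $\pi$. By the Phragmén-Lindelöf principle, $\Psi$ is bounded everywhere. It tends to $0$ as $v\to-\infty$, so it vanishes identically. Thus $g=0$ almost everywhere on $[0,\tau]$.

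It follows that $g_0$ agrees almost everywhere on $[0,\tau]$ with a continuous function. But there $g_0=\sum_kR_k$ is a uniformly convergent sum, with jump $\eta_c$ at each dyadic $c$. Hence $\eta_c=0$ for all dyadic $c\in(0,\tau)$.

**Step 4: this is impossible.** Spline weights on rational nodes are rational. The solver therefore evaluates the node $c$ at the value $P_c(\lambda)$, where $P_c$ is a polynomial with rational coefficients and $P_c(0)=1$. Step 3 gives $P_c(\lambda)=e^{\lambda c}$ for $c=2^{-k}$ and all large $k$.

If $\lambda$ is algebraic, this contradicts the Hermite-Lindemann theorem, by which $e^{\lambda c}$ is transcendental. If $\lambda$ is transcendental, then $P_{c/2}^2=P_c$ as polynomials for all these $c$. The degree of $P_c$ is then divisible by every power of $2$, so $P_c\equiv1$. This forces $\lambda=0$, again a contradiction. Part (a) follows.

For (b), we have $\eta_b=J(b)e_n(b)+O(e_n(b)^2)$. By Theorem 2(b), the quadratic terms of level $k$ sum to $O(he^{C\sqrt k})$. As $J\in C^1$, Step 1 gives (9) with $\frac12\int_0^tJF_k$ as its integral term. In the time variable $\int_0^tJ$, this is (9) with $\lambda=1$. Steps 2 and 3 apply unchanged, and the hypothesis replaces Step 4. Part (c) is proved in Supplement C. ∎

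### 3.5 Designs of every order up to $2q$

By Theorem 1(a), a fast design must close in on its old nodes. We do this in rounds, grading the mesh towards every existing node. Shrinking the local spacing by a given factor costs only logarithmically many new nodes, so the grading is affordable.

**Theorem 4.** *For every $r\in(1,2q]$ there is a design, depending only on $q$ and $r$, such that $s_n\gtrsim n^{-r}$ and, for every IVP of Section 2,*
$$\|e_n\|_\infty\lesssim n^{-r}.$$
*If any observation is inexact, then $\|e_n\|_\infty\asymp s_n\asymp n^{-r}$ for large $n$.*

*Proof.* **Construction.** Choose $\nu\ge2$ so large that $\rho=\nu^{-r}/4$ satisfies
$$1+(4/\delta)\log(1/\rho)\le\nu/2.$$
Put $m_k=\nu^{-k}/q$ and $\varepsilon_k=\nu^{-rk}/q$, so that $\varepsilon_k=4\rho\varepsilon_{k-1}$. Start from $H_0\equiv1/q$ and $Y_0=\{0,1/q,\dots,1\}$. Define
$$H_k(t)=\min\Big\{H_{k-1}(t),\ m_k,\ \min_{c\in Y_{k-1}}\big(\max\{\rho H_{k-1}(c),\varepsilon_k\}+\delta|t-c|\big)\Big\}.$$
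Let $Y_k\supset Y_{k-1}$ be a maximal set whose points have mutual $d_{H_k}$-distance at least $1$. Such a set exists because $H_k\le H_{k-1}$. The design lists $Y_0$, beginning with $0$. In round $k$ it lists $Y_k\setminus Y_{k-1}$, in any order.

By induction, $H_k$ is $\delta$-Lipschitz and
$$\max\{\varepsilon_k,\rho H_{k-1}\}\le H_k\le m_k,\qquad H_k(0)=H_k(1)=\varepsilon_k. \tag{12}$$
The lower bound uses $H_{k-1}(t)\le H_{k-1}(c)+\delta|t-c|$. By maximality, the gaps of $Y_k$ have $d_{H_k}$-length between $1$ and $2$. Every set between $Y_{k-1}$ and $Y_k$ is therefore $(H_{k-1},\rho)$-regular.

**Number of nodes.** Put $I_k=\int_0^1dt/H_k$, so that $I_k/2\le|Y_k|\le2I_k$. The Lipschitz bound on $H_{k-1}$ gives
$$\frac1{H_k(t)}\le\frac1{H_{k-1}(t)}+\frac1{m_k}+\sum_{c\in Y_{k-1}}\Big(\frac1{\rho H_{k-1}(c)+\delta|t-c|}-\frac1{H_{k-1}(c)+\delta|t-c|}\Big).$$
Each summand is nonnegative and has integral $(2/\delta)\log(1/\rho)$ over $\mathbb R$. Hence $I_k\le(\nu/2)I_{k-1}+q\nu^k$, and so $q\nu^k\le I_k\le2q\nu^k$. During round $k$ we therefore have $n\asymp\nu^k$ and $s_n\ge\varepsilon_k\asymp n^{-r}$.

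**Error.** Apply Lemma 2 to round $k$ with $H=H_{k-1}$, $\kappa=\rho$ and the fixed weight $M=C_0/\rho$. This is allowed for all large $k$. By (12) and $r\le2q$, we have $Q\lesssim m_{k-1}^{2q}+\varepsilon_{k-1}\lesssim\varepsilon_{k-1}$. Define
$$A_k=\frac1{\varepsilon_k}\sum_{c\in Y_k}H_k(c)|\eta_c|e^{-Mc},\qquad B_k=\sum_{c\in Y_k}|\eta_c|.$$
At old nodes, $H_k\le\rho H_{k-1}+\varepsilon_k$. They contribute at most $A_{k-1}/4+B_{k-1}$ to $A_k$. At new nodes, $H_k\le H_{k-1}$. By Lemma 2 they contribute at most $A_{k-1}/4+C_1$, for some constant $C_1\ge1$.

Lemma 2 also gives $\|e_n\|_\infty\lesssim\varepsilon_k(A_{k-1}+1)$ throughout the round, which has $O(\nu^k)$ evaluations. Thus
$$A_k\le\tfrac12A_{k-1}+B_{k-1}+C_1,\qquad B_k\le B_{k-1}+C\nu^{-(r-1)k}(A_{k-1}+1).$$
Consequently $Z_k=\max\{A_k,2(B_k+C_1)\}$ satisfies
$$Z_k\le\big(1+C'\nu^{-(r-1)k}\big)Z_{k-1}.$$
Because $r>1$, the sequence $Z_k$ is bounded. So $\|e_n\|_\infty\lesssim\varepsilon_k\asymp n^{-r}$. The last claim follows from Theorem 1(a). ∎

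**Some observations.** First, uncertainty sampling also misleads the error bars. By Lemma 1(2), the posterior standard deviation of $x(t)$ is $O(\sigma n^{-q})$ on any quasi-uniform design. Suppose $\sigma$ is fixed after the initial evaluations and some observation is inexact. Then the largest error exceeds the largest standard deviation by a factor of order at least $n^{q-1}$.

Second, stability of the ODE does not remove the extra factor in Theorem 3. We have $\operatorname{Re}\sqrt\lambda>0$ for every nonreal $\lambda$, however strongly damped.

Third, Theorem 4 is an asymptotic statement about the number of evaluations. Our constants are large, and we do not count the arithmetic needed to update the spline.

## 4 A worked example

Take $q=1$ and $\dot x=x$, $x(0)=1$. Here $S_X$ is linear interpolation, continued as a constant beyond the last node, so (2) can be evaluated by hand. The table gives $|e_n(1)|$ on uniform grids. Within each column, the two runs differ only in the order of evaluation.

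| $n$ | 2 | 3 | 5 | 9 |
|---|---|---|---|---|
| left to right | 0.218 | 0.125 | 0.049 | 0.015 |
| bisection | 0.218 | 0.156 | 0.095 | 0.053 |

Bisection records the slope $2$ at $t=1$, where the true slope is $e$. On $D_k$, this observation still has weight $2^{-k-1}$. At $n=9$ it accounts for $0.045$ of the error $0.053$, which is the effect described by Theorem 1(a). These grids are too coarse to show the slowly growing factor of Theorem 3.

## 5 Conclusions

The accuracy of a Gauss-Markov ODE solver depends on the order in which it evaluates the vector field. Evenly spreading policies, including uncertainty sampling, have order one under every integrated Wiener prior. Policies that close in on old observations attain every order in $(1,2q]$, with the least clustering possible up to a constant. No design exceeds order $2q$.

Two questions remain open. For $q\ge2$, uncertainty sampling differs from bisection, and we have determined its error only up to a factor $e^{O(\sqrt{\log n})}$. It would also be useful to know whether a noise model for the observations, as in [10], can restore high order without clustering.

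# Supplementary Material

## A Locality of the posterior mean

We prove Lemma 1. Part 3 adapts the energy argument for the decay of Lagrange functions, as in [13]. Part 4 uses the classical integral relations for splines [14].

Write $d=d_H$. Since $|(\log H)'|\le\delta/H$,
$$H(t)\le H(s)e^{\delta d(s,t)}. \tag{13}$$
Within $d$-distance $\kappa\le1$ of $c$, we thus have $H\ge H(c)/3$. This proves part 1.

Put $D=2q+2$. Every closed interval of $d$-length $D$ contains at least $q$ nodes, and so does $[0,1]$ itself. We can therefore cover $[0,1]$, with bounded overlap, by intervals of $d$-length at most $D$ that each contain $q$ nodes. Such an interval satisfies $|I|\lesssim H(t)$ for all $t\in I$. If $v$ has $q$ distinct zeros in an interval $I$, Rolle's theorem and the Cauchy-Schwarz inequality give
$$\|v^{(j)}\|_{\infty,I}\le|I|^{q-j-1/2}\|v^{(q)}\|_{2,I}\qquad(0\le j<q). \tag{14}$$
Squaring, integrating and summing over the cover proves part 2.

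For part 3, let $\varphi$ be a scaled smooth bump of radius $\kappa H(c)/3$ with $\varphi(c)=1$. It agrees with $\ell_c$ on $X$, so by minimality
$$\|\ell_c^{(q)}\|_2^2\le\|\varphi^{(q)}\|_2^2\lesssim H(c)^{1-2q}.$$
For $u\ge1$, let $\mathcal E(u)$ be the integral of $(\ell_c^{(q)})^2$ over $\{t>c:d(c,t)>u\}$. Put $I=\{t>c:u\le d(c,t)\le u+D\}$. If $I$ is cut short by the endpoint $1$, then $\mathcal E(u+D)=0$.

Otherwise, choose a smooth $\chi$ that is $0$ to the left of $I$ and $1$ to its right, with $|\chi^{(j)}|\lesssim|I|^{-j}$. The product $\chi\ell_c$ vanishes on $X$. By (1), the Leibniz rule and (14),
$$\mathcal E(u+D)=-\int_I\ell_c^{(q)}(\chi\ell_c)^{(q)}\le K\big(\mathcal E(u)-\mathcal E(u+D)\big),$$
where $K$ depends only on $q$. Iterating gives $\mathcal E(u)\lesssim H(c)^{1-2q}e^{-8\gamma u}$ for some $\gamma=\gamma(q)\in(0,1]$. The same holds to the left of $c$.

Set $\delta=\gamma/q$. Apply (14) to $\ell_c-\varphi$ on an interval of the cover containing $t$. Since $\varphi$ vanishes beyond $d$-distance $1$ from $c$, we get, using (13),
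$$|\ell_c(t)|\lesssim\big(H(t)/H(c)\big)^{q-1/2}e^{-4\gamma d(c,t)}\lesssim e^{-3\gamma d(c,t)}.$$
Using (13) again, and $d(c,t)\ge|c-t|/m$,
$$|w_c(t)|\lesssim H(c)\int_0^te^{-2\gamma d(c,u)}\frac{du}{H(u)}\lesssim H(c)e^{-\gamma(c-t)_+/m}.$$

For part 4, put $g=\dot x$ and $v=g-S_Xg$. By (1), $\|v^{(q)}\|_2^2=\int v^{(q)}g^{(q)}$. Integrating by parts $q$ times, and then using part 2 and (14), gives
$$\|v^{(q)}\|_2^2\lesssim\|v\|_2+\sum_{j<q}\big(|v^{(j)}(0)|+|v^{(j)}(1)|\big)\lesssim\big(m^q+\sqrt{H(0)+H(1)}\big)\|v^{(q)}\|_2 .$$
A second use of part 2 gives $\|v\|_2\lesssim Q$. ∎

## B Quasi-uniform designs for the once integrated Wiener process

We prove Theorem 2(c). The solution is $x=t^2/2$, and $\eta_{c_{n+1}}=e_n(c_{n+1})$. For $q=1$ all weights are nonnegative, and $S_X\dot x=\min\{t,\max X\}\le\dot x$. By (4) and induction, all observation errors are nonpositive. Since $w_c(t)\ge s_n/2$ for $0<c\le t$,
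$$|e_n(t)|\ge\frac1{2an}\sum_{c\in X_n,\ c\le t}|\eta_c|. \tag{15}$$
The observation at $c_2$ is inexact. If $c_2=1$, its weight at $c_3$ is positive, so the observation at $c_3$ is inexact too. In either case there is an inexact observation at a node $c_*<1$.

An interval of length $l$ contains between $lN/a-1$ and $alN+1$ of the first $N$ nodes. If $lN\ge1$, it therefore contains at least $lN$ nodes $c_i$ with $N<i\le4a^2N$. Their reciprocal indices sum to at least $l/(4a^2)$.

Let $n$ be large and $1\le p\le\sqrt{\log n}$. Divide $(c_*,1]$ into $p$ consecutive cells of equal length. Divide the index range $(\sqrt n,n]$ into $p$ consecutive periods of equal logarithmic length. Let $U_j$ be the set of indices $i$ in period $j$ for which $c_i$ lies in cell $j$. The preceding count gives $\sum_{i\in U_j}1/i\gtrsim(\log n)/p^2$.

Put $T_0=|\eta_{c_*}|$ and $T_j=\sum_{i\in U_j}|\eta_{c_i}|$. The nodes counted in $T_{j-1}$ precede those in $T_j$, both in position and in order of evaluation. So (15) gives
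$$T_j\ge\theta\,\frac{\log n}{p^2}\,T_{j-1}$$
for a constant $\theta\in(0,1]$. With $p=\lfloor\sqrt{\theta\log n/e}\rfloor$ we obtain $T_p\ge e^pT_0$. Now apply (15) at $t=1$. ∎

## C Bisection for negative $\lambda$

We prove Theorem 3(c). The lower bound follows from Theorem 1(a), because the node $1$ has $\eta_1=\lambda(1+\lambda-e^\lambda)\ne0$.

Step 1 of Section 3.4 holds for all $\lambda$. Since $R_k(0)=0$, the right side of (10) equals $\int_0^te^{v(t-u)}\,dR(u,z)$. The generating function of the Laguerre polynomials $L_i$ then gives
$$F_k(t)=\sum_{j=0}^k\int_0^tK_{k-j}(t-u)\,dR_j(u),\qquad K_i(s)=e^{\lambda s/2}L_i(-\lambda s/2).$$
For $y\ge0$ we have $|L_i(y)|\le e^{y/2}$, and on bounded intervals $|L_i(y)|\lesssim(iy)^{-1/4}$ [15, (7.21.3) and Theorem 7.6.4]. Also $L_i'=-\sum_{l<i}L_l$. On $[0,1]$, therefore,
$$|K_i|\le1,\qquad|K_i(s)|\lesssim(is)^{-1/4},\qquad|K_i'|\lesssim i+1.$$

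For $j>2\log_2k$, integration by parts and (9) bound the $j$-th term by $O(k2^{-j/2})$. These terms sum to $O(1)$.

For $j\le2\log_2k$, split the integral at $t-u=k^{-1/2}$. By (6), (7) and (9), the variation of $R_j$ on an interval of length $l$ is $O\big((2^{-j}+l)e^{C\sqrt j}\big)$. The $j$-th term is thus
$$O\big((2^{-j}+k^{-1/2}+k^{-1/8})e^{C\sqrt j}\big).$$
These terms also sum to $O(1)$, because $e^{C\sqrt j}=k^{o(1)}$ in this range. Hence $F_k$ is uniformly bounded, and so is $E_k=F_k+O(1)$. ∎
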